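# Global convergence and complexity of nonlinear population Monte Carlo for Bayesian parameter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear population Monte Carlo (NPMC) is an iterative importance sampler that clips its largest weights and fits a Gaussian proposal to the weighted sample. Its theory has so far concerned a single iteration as the sample size $M$ grows. We analyse the complete algorithm, with finite $M$, a poor initial proposal and randomly approximated weights. First, if the posterior is log-concave up to a bounded factor, NPMC at least doubles the posterior mass it captures at every iteration, until nearly all of it is captured. The required $M$ is exponential in the dimension $d$, but essentially independent of the location and concentration of the posterior. Second, for a simple variant of the clipping level and any log-concave posterior, the algorithm reaches a globally near-optimal proposal at a cost polynomial in $d$. Up to polynomial factors, it then performs as well as an importance sampler that is given the posterior mean and covariance. Third, without clipping, the proposals collapse under every polynomial budget, even for a Gaussian posterior.

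**Keywords:** Importance sampling; population Monte Carlo; weight clipping; log-concave distributions; curse of dimensionality.

## 1. Introduction

Importance sampling (IS) is easy to parallelise and only requires unbiased estimates of the likelihood. Its weakness is that the necessary sample size typically grows exponentially with the Kullback–Leibler (KL) divergence between target and proposal [1, 2]. Population Monte Carlo (PMC) [3] tries to learn a good proposal by iterating IS steps. However, the first weights come from a bad proposal, and they are usually too degenerate to estimate a covariance matrix [4].

The nonlinear PMC (NPMC) algorithm of Koblents and Míguez [5] clips the largest importance weights (IWs) before the proposal is updated; see also [6]. Míguez, Mariño and Vázquez [7] proved that one iteration has an almost sure error of order $M^{-1/2+\epsilon}$, even when the IWs are estimated by a particle filter. Their simulations show a large gain over standard PMC. Their analysis, however,

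- keeps the proposal fixed, so it does not show that the iterations improve it,
- has constants that are very large exactly when the IWs degenerate, and
- treats clipping as an error term, so it cannot explain the gain.

Later work covers related schemes. Akyildiz and Míguez [8] obtain rates for stochastic gradient minimisation of the $\chi^2$ divergence over a compact set of parameters. Moment matching with tempered IWs is connected to Rényi divergences in [9, 10]. The guarantees in [9] concern stationary points, with global rates when the target is in the proposal family or there is no tempering. High-dimensional cross-entropy schemes are studied in [11], and [12] identifies models in which IS from the prior already has polynomial cost. We know of no global, finite-sample guarantee for the NPMC iteration.

In this paper we prove three results. Let $D$ measure, on a logarithmic scale, how poor the initial proposal is.

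- **Theorem 1** concerns the algorithm of [7], unchanged. For nearly log-concave posteriors and particle-filter likelihoods, $2D+1$ iterations suffice. At fixed accuracy, each needs $e^{O(d)}$ samples, up to logarithmic factors.
- **Theorem 2** chooses the clipping level so that no normalised weight exceeds a fixed cap. For log-concave posteriors, the total cost is then that of IS with the exact posterior moments, multiplied by a factor polynomial in $d$ and nearly linear in $D$. No smoothness or condition number is involved.
- **Theorem 3** shows that, without clipping, even $\exp(cd^{1/3})$ samples do not suffice for a Gaussian posterior.

The proofs use convex geometry. One auxiliary inequality (Lemma 4) is of the type known as a (B)-theorem. We prove it with the $L^2$ method of Cordero-Erausquin, Fradelizi and Maurey [13] and a weighted Poincaré inequality, following the scheme of Cordero-Erausquin and Rotem [14]. Maximising over translations in place of assuming symmetry appears, for the Gaussian measure of convex bodies, in Paouris and Pathak [15].

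Section 2 contains the background and Section 3 describes the algorithm. The convergence analysis is in Section 4, the comparison with standard PMC is in Section 5, and Section 6 concludes.

## 2. Background and problem statement

### 2.1. Model

Let $\theta\in\mathbb R^d$ be a parameter with prior probability density function (pdf) $p_0$, likelihood $\ell$ and posterior pdf $\pi\propto\ell p_0$. At any $\theta$ we can compute, with fresh randomness, an estimate
$$\ell^N(\theta)=\xi\,\ell(\theta),\qquad \xi>0,\qquad \mathbb E[\xi\mid\theta]=1 .$$
The main example is a bootstrap filter with $N$ particles, applied to a state-space model with $R$ observations [7].

We write $(f,\mu)=\int f\,d\mu$. The standard Gaussian pdf is $\gamma$, and $q_\mu$ is the Gaussian pdf with the mean and covariance of $\mu$. The letters $c$ and $C$ denote small and large positive universal constants, which may change from line to line.

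### 2.2. Log-concave densities

We use the following known facts. In (F2)–(F4), $\mu$ is a log-concave pdf on $\mathbb R^d$.

**(F1)** Products, minima and marginals of log-concave functions are log-concave [16].

**(F2)** If $B$ is convex and symmetric and $u\ge1$, then $1-\mu(uB)\le(1-\mu(B))^{(u+1)/2}$ [17, 18]. In particular, one-dimensional marginals have kurtosis at most $C$.

**(F3)** $\sup\mu\le C^d\det(\operatorname{Cov}\mu)^{-1/2}$. This is the slicing theorem [19].

**(F4)** If $\mu$ is isotropic (zero mean, identity covariance), then $\mu\ge2^{-8d}$ on the ball of radius $1/9$. If also $d=1$, then $\mu\le1$ [20, Theorem 5.14 and Lemma 5.5].

**(F5)** For locally Lipschitz $f\in L^1(\gamma)$, we have $(|f-(f,\gamma)|,\gamma)\le2(|\nabla f|,\gamma)$ [21].

**(F6)** Let $\mu=e^{-H}$ be integrable, with $H$ smooth, and let $f\in L^2(\mu)$ be smooth. Then
$$(f^2,\mu)-\frac{(f,\mu)^2}{(1,\mu)}=\sup_u\big(2\nabla f\cdot u-\|\nabla u\|_F^2-u^\top\nabla^2H\,u,\ \mu\big),$$
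where $u$ ranges over gradients of smooth, compactly supported functions. This is Bochner's formula combined with a density lemma; see [13] and [14, Section 3].

### 2.3. Problem statement

Given an initial proposal $q_0$, we ask how many samples and iterations are needed to estimate $(f,\pi)$ within $\epsilon\|f\|_\infty$ with probability $1-\delta$. Throughout, $f$ is bounded and $\epsilon,\delta\in(0,1/2)$.

## 3. Algorithm

Fix integers $M_c<M$ and $K$.

***Initialisation.*** Choose a pdf $q_0$. In [7], $q_0=p_0$.

***Iteration.*** For $k=0,\dots,K$:

1. Draw $\theta^1,\dots,\theta^M$ independently from $q_k$.
2. Compute the IWs $W^i\propto\ell^N(\theta^i)p_0(\theta^i)/q_k(\theta^i)$.
3. Choose a level $\hat\tau$, and compute normalised weights $\mathsf w^i\propto\min(W^i,\hat\tau)$.
4. Set $\mu_k^M=\sum_i\mathsf w^i\delta_{\theta^i}$. Let $q_{k+1}=\mathcal N(m_{k+1},\Sigma_{k+1})$ have the mean and covariance of $\mu_k^M$.

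We consider two choices in step 3.

- **Rank rule.** The level $\hat\tau$ is the $M_c$-th largest IW. This is the rule of [5, 7].
- **Cap rule.** The level $\hat\tau$ solves $\sum_i\min(W^i/\hat\tau,1)=M_c$.

The cap rule applies the least clipping that makes every $\mathsf w^i\le1/M_c$, and it alters fewer than $M_c$ of the IWs. The same equation defines the resampling threshold of [22].

## 4. Analysis

### 4.1. Notation

Put $L=\log(M/M_c)$. Both rules are invariant under scaling of the IWs, so for a proposal $q$ we may take $W=\xi\pi(\theta)/q(\theta)$ with $\theta\sim q$. For a level $\tau>0$, define
$$Z=\mathbb E\min(W,\tau),\qquad\beta=Z/\tau,\qquad\nu(\theta)=Z^{-1}\,\mathbb E\big[\min(\xi\pi(\theta),\tau q(\theta))\mid\theta\big].$$
We call $\nu$ the *clipped pdf* and $Z$ the *captured mass*. Unbiasedness gives $Z\nu\le\pi$, and therefore
$$|(f,\nu)-(f,\pi)|\le2(1-Z)\|f\|_\infty.\tag{1}$$

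Let $D\ge0$ be any number such that $\mathbb P(W\ge e^{-D})\ge1/2$ when $q=q_0$. The algorithm and these definitions are affine invariant, so we change coordinates freely.

### 4.2. Assumptions and a preliminary result

We study the rank rule under A.1 and the cap rule under A.2.

**Assumption 1 (A.1).** There are constants $\kappa,\rho\ge1$ and a log-concave pdf $\pi_\circ$ such that $\pi_\circ/\kappa\le\pi\le\kappa\pi_\circ$ and $\sup_\theta\mathbb E[\xi^2\mid\theta]\le\rho$. The pdf $q_0$ is log-concave.

**Assumption 2 (A.2).** We have $\pi=e^{-V}$ with $V:\mathbb R^d\to\mathbb R$ convex, and $q_0$ is Gaussian. Either $\xi=1$, or $\log\xi$ has a log-concave pdf that does not depend on $\theta$. We write $\sigma^2=\mathbb E[\log^2\xi]$.

**Remark 1.** A.1 allows a compact parameter set and noise that depends arbitrarily on $\theta$. Under uniform mixing conditions, the bootstrap filter has $\rho\le2$ when $N$ is a large enough multiple of $R$ [23]. If the observation densities lie in $[l_-,l_+]$ with $l_->0$, and $q_0=p_0$, we may take $\log\rho=D=R\log(l_+/l_-)$ for every $N$. A.2 includes the log-normal noise model commonly used to study particle Markov chain Monte Carlo [24].

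Under either assumption, every clipped pdf of a log-concave proposal satisfies
$$\nu_\circ/\Lambda\le\nu\le\Lambda\nu_\circ\quad\text{for some log-concave pdf }\nu_\circ.\tag{2}$$
Under A.2 this holds with $\Lambda=1$, by (F1). Under A.1, the Cauchy–Schwarz inequality gives $\mathbb E[\min(\xi,1)\mid\theta]\ge1/(1+\rho)$. Hence $Z\nu$ lies between $1/(2\rho\kappa)$ and $\kappa$ times $\min(\pi_\circ,\tau q)$, and (2) holds with $\Lambda=2\rho\kappa^2$.

The first lemma shows that the accuracy of one iteration is governed by $M_c$, however degenerate the IWs are.

**Lemma 1.** *Consider one iteration with a log-concave proposal such that $\mathbb P(W>0)\ge2e^{-L}$. Let $\mu^M$ be its output and $\hat q$ the new proposal. If $\eta\in(0,1/2)$ and $M_c\ge(d\Lambda\eta^{-1}\log(M/\delta))^C$, then with probability at least $1-\delta$ there is a level $\tau>0$ such that:*

*(i) $\mathbb P(W>\tau)\le2e^{-L}$ for a fresh draw $W$ (rank rule), or $\beta=e^{-L}$ (cap rule);*

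*(ii) its clipped pdf satisfies $\mathrm{KL}(q_\nu\|\hat q)\le\eta$ and $|(f,\mu^M)-(f,\nu)|\le\eta\|f\|_\infty$.*

**Proof.** Let $a_\tau=\min(W/\tau,1)$, $a_0=1\{W>0\}$ and $S(\tau)=\sum_ia^i_\tau$. Then $\mathbb E[a_\tau g(\theta)]=\beta(\tau)(g,\nu_\tau)$. This identity also defines $\beta(0)$ and $\nu_0$, which is log-concave. The function $\beta$ is continuous and non-increasing.

For integers $j\in[M_c/2,2M]$, let $\tau_j$ be the least $\tau\ge0$ with $\beta(\tau)\le j/M$. Equality holds if $\tau_j>0$. Put $r=C\Lambda\log(M/\delta)$ and $\zeta=(r/M_c)^{1/2}$.

Fix $j$ with $\tau_j>0$ and use coordinates $y$ in which $\nu_{\tau_j}$ is isotropic. Let $Q=\{\max_l|y_l|\le r\}$, and let $g$ range over $f/\|f\|_\infty$, $y_l$ and $y_ly_{l'}$. Since $\nu_{\tau_j}\le2\nu_{\tau_{2j}}$, we have $\nu_{\tau_{2j}}(|y_l|\le2)\ge3/8$. By (2) and (F2),
$$\nu_{\tau_{2j}}(|y_l|>v)\le\Lambda e^{-cv/\Lambda}\qquad(v\ge2),$$
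so $(|g|1_{Q^c},\nu_{\tau_{2j}})\le\delta M^{-4}$. The inequalities of Bernstein and Markov now give, with probability at least $1-\delta/2$ and for all such $j$ and $g$,
$$|S(\tau_j)-j|\le\zeta j,\qquad\sum_ia^i_{\tau_{2j}}(|g|1_{Q^c})(\theta^i)\le\zeta j,$$
$$\Big|\sum_ia^i_{\tau_j}(g1_Q)(\theta^i)-j(g1_Q,\nu_{\tau_j})\Big|\le\zeta r^2j,$$
together with $S(\tau_j)\le(1+\zeta)j$ when $\tau_j=0$.

For the cap rule take $j=M_c$. For the rank rule, a Chernoff bound shows that $\hat\tau>0$ and $\mathbb P(W>\hat\tau)\le2e^{-L}$, except with probability $2e^{-M_c/4}$. In that case take the largest $j$ with $\tau_j>\hat\tau$, which exists because $S(\hat\tau)\ge M_c$.

In both cases $\tau=\tau_j$ satisfies (i), $\hat\tau\ge\tau_{2j}$ and $|S(\hat\tau)-j|\le2\zeta j$. The differences $a^i_{\hat\tau}-a^i_\tau$ all have the same sign, so
$$\sum_i|a^i_{\hat\tau}-a^i_\tau|=|S(\hat\tau)-S(\tau)|\le3\zeta j .$$
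We use this bound on $Q$, and $a_{\hat\tau}\le a_{\tau_{2j}}$ on $Q^c$, to obtain $|(g,\mu^M)-(g,\nu)|\le C\zeta r^2$. Consequently $\mathrm{KL}(q_\nu\|\hat q)\le C(d\zeta r^2)^2$, and (ii) follows. ∎

### 4.3. Global convergence with the rank rule

**Lemma 2.** *Assume A.1 and*
$$L\ge Cd\,[\kappa^4\log^2(\kappa/\epsilon)+\log\rho].\tag{3}$$
*Let $\nu$ satisfy (2) and $Z\nu\le\pi$, with $Z>0$. Let $q$ be a Gaussian proposal with $\mathrm{KL}(q_\nu\|q)\le1/20$, and let $W$ be its IW. Then $\mathbb P(W>0)\ge2e^{-L}$, and every $\tau$ with $\mathbb P(W>\tau)\le2e^{-L}$ satisfies*
$$\mathbb E\min(W,\tau)\ge\min(2Z,1-\epsilon).$$

**Proof.** Take $q=\gamma$. The mean of $\nu$ has norm at most 1, and $I/2\preceq\operatorname{Cov}\nu\preceq2I$. Hence the centred ball $B$ of radius $\sqrt{6d}$ has $\nu(B)\ge1/2$. Also $\operatorname{Cov}\nu_\circ\succeq I/(2\Lambda)$, so (F3) gives $\sup\nu\le H_0:=(C\Lambda)^{2d}$.

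Put $H=16\kappa^34^dH_0$ and $\bar\pi=\min(\pi_\circ,ZH)$. This function is log-concave and $\bar\pi\ge Z\nu/\kappa$. Let $P$ be its integral. If $\bar\pi\ne\pi_\circ$, there is a point $\theta_*$ with $\bar\pi(\theta_*)=ZH$, and
$$\bar\pi\Big(\frac{\theta+\theta_*}2\Big)\ge\sqrt{ZH\bar\pi(\theta)}\ge Z\nu(\theta)\sqrt{\frac H{\kappa H_0}}.$$
Integrating over $\theta$ gives $P\ge4\kappa Z$. Thus either $P\ge4\kappa Z$ or $\bar\pi=\pi_\circ$.

Let $v=\log(4\kappa/\epsilon)$ and $u=16\kappa^2v$. Since $\bar\pi(B)\ge Z/(2\kappa)$, (F2) yields
$$\bar\pi(uB)\ge P\big(1-e^{-4\kappa vZ/P}\big).$$
The right side increases with $P$. If $P\ge4\kappa Z$, it is at least $3\kappa Z$. Otherwise $\bar\pi=\pi_\circ$ and $\pi_\circ(uB)\ge1-e^{-v}$. In both cases, the function $\tilde\pi=\bar\pi\pi/\pi_\circ$ (zero where $\pi_\circ=0$) satisfies
$$\tilde\pi(uB)\ge\min(3Z,1-\epsilon/4),\qquad\tilde\pi\le\min(\pi,\kappa ZH).$$

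Let $\tilde W=\xi\tilde\pi1_{uB}/\gamma$, so that $\tilde W\le W$ and $\mathbb E\tilde W=\tilde\pi(uB)$. By the Cauchy–Schwarz inequality and (3),
$$\mathbb E[\tilde W1\{W>\tau\}]\le\sqrt{2\rho e^{-L}}\;\kappa ZH\,C^de^{3du^2}\le\epsilon Z/2 .$$
Therefore $\mathbb E\min(W,\tau)\ge\mathbb E[\tilde W1\{W\le\tau\}]\ge\min(2Z,1-\epsilon)$. This bound is positive, so $\tau=0$ cannot satisfy the hypothesis on $\tau$. Hence $\mathbb P(W>0)>2e^{-L}$. ∎

**Theorem 1.** *Assume A.1 and use the rank rule. Suppose that (3) holds and*
$$M_c\ge\big(d\kappa\rho\,\epsilon^{-1}\log(MK/\delta)\big)^C,\qquad K\ge2D+1 .$$
*Then $|(f,\mu_K^M)-(f,\pi)|\le\epsilon\|f\|_\infty$ with probability at least $1-\delta$.*

**Proof.** Apply Lemma 1 at each iteration, conditionally on the past, with $\eta=\epsilon/10$ and failure probability $\delta/(K+1)$. Its hypothesis holds at $k=0$ by the definition of $D$, and afterwards by Lemma 2. Let $Z_k$ be the captured mass at the level it provides.

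The first level is at least $e^{-D}$, so $Z_0\ge e^{-D}/2$. Lemma 2, with $\epsilon/3$ in place of $\epsilon$, gives $Z_{k+1}\ge\min(2Z_k,1-\epsilon/3)$. Hence $Z_K\ge1-\epsilon/3$. The result follows from (1) and Lemma 1(ii). ∎

**Remark 2.** With $M_c=\lfloor\sqrt M\rfloor$, as allowed in [7], it is enough that $M\ge M_0(d,\kappa,\rho,\epsilon)\log^C(K/\delta)$. The location, scale and conditioning of the posterior do not enter $M_0$.

### 4.4. Polynomial complexity with the cap rule

We now assume A.2 and fix $n\ge d+L+\sigma$. Define
$$h(s)=\mathbb E\min(\xi,e^s),\qquad\psi(s)=\int_{-\infty}^sh=h(s)+\mathbb E[\xi(s-\log\xi)_+].$$
Both functions are log-concave by (F1). Moreover, $\psi$ is convex and
$$0\le h'\le h\le\psi\le\min(e^s,2e^{s/2}),\tag{4}$$
where derivatives are taken from the right.

For a scaled Gaussian $g=\tau q$, put $s=\log(g/\pi)$. Its captured mass is $Z(g)=\int\pi h(s)$ and its clipped pdf is $\nu=\pi h(s)/Z$. Define
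$$F(g)=\int\pi\psi(s),\qquad G_L(q)=\max_{\tau>0}\,[F(\tau q)-e^{-L}\tau],\qquad G_L^*=\sup_{q\text{ Gaussian}}G_L(q).$$
The next lemma shows that, without sampling error, the cap rule is a minorise–maximise scheme for $G_L$. For unclipped PMC, an analogous link with the EM algorithm is given in [25].

**Lemma 3.** *For $L>0$, the maximum is attained at the level where $\beta=e^{-L}$. Let $Z_L(q)$ and $\nu$ be the captured mass and clipped pdf at that level. Then*
$$0\le G_L(q)=F-Z\le LZ_L(q).$$
*For every $L'>0$ and every Gaussian $q'$,*
$$G_{L'}(q')\ge G_L(q)+Z_L(q)\big[L'-L+\mathrm{KL}(q_\nu\|q)-\mathrm{KL}(q_\nu\|q')\big].\tag{5}$$

**Proof.** The derivative $\partial_\tau F(\tau q)=\beta(\tau)$ decreases from 1 to 0, which identifies the maximiser. By Jensen's inequality,
$$F-Z=\tau\,\mathbb E[a_\tau\log(1/a_\tau)]\le\tau\beta\log(1/\beta)=LZ .$$
Convexity of $\psi$ gives
$$F(\tau'q')\ge F(\tau q)+Z\,\big(\log\tfrac{\tau'q'}{\tau q},\nu\big).$$
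Take $\tau'=e^{L'}Z$. Since $\log(q'/q)$ is quadratic, its integrals under $\nu$ and $q_\nu$ agree, and (5) follows. ∎

To exclude stalling away from the optimum we need two geometric lemmas. They are proved in the appendices.

**Lemma 4.** *Let $g=e^t\gamma$, and suppose that its clipped pdf $\nu$ has zero mean. For every $g_1=e^{t_1}\mathcal N(m_1,e^S)$ with $S$ symmetric,*
$$\log F(g_1)\le\log F(g)+\frac{Z(g)}{F(g)}\Big[t_1-t+\tfrac12\operatorname{tr}\big(S(\operatorname{Cov}\nu-I)\big)\Big].$$

**Lemma 5.** *Let $\phi(s)=s-\log h(s)$. Suppose that $g=e^t\mathcal N(m,I)$ has $e^{-2n}\le\beta\le1/4$ and $\|\operatorname{Cov}\nu-I\|_F\le c/n$. For every unit vector $b$ and every real $r$,*
$$(\phi'(s),\nu)\ge cn^{-4},\qquad\big(\phi'(s)(b\cdot\theta-r)^2,\nu\big)\ge cn^{-12}.$$

They imply that a proposal which barely moves is almost globally optimal.

**Lemma 6.** *Let $L\ge2$, and let $q$ and $\nu$ be as in Lemma 3. If $\mathrm{KL}(q_\nu\|q)\le\eta^2$ with $0<\eta\le cn^{-32}$, then*
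$$G_L(q)\ge cn^{-7}Z_L(q),\qquad G_L^*\le(1+Cn^{32}\eta)\,G_L(q).$$

**Proof.** Take $q=\gamma$, let $e^t$ be its level and put $g=e^t\gamma$. Write $F=F(g)$ and $Z=Z(g)=e^{t-L}$. The mean and covariance of $\nu$ are within $C\eta$ of $0$ and $I$, in the Euclidean and Frobenius norms.

*Step 1: perturbations.* Let $g'=e^{t+a}\mathcal N(m,I)$ with $|a|,|m|\le r\le cn^{-3}$. By (4), $\log h$ and $\log\psi$ are 1-Lipschitz. Replacing $g$ by $g'$ therefore changes $\pi h(s)$ and $\pi\psi(s)$ by factors within $e^{\pm r(2+|\theta|)}$.

The pdfs $\nu$ and $\pi\psi(s)/F$ are both at most $e^L\gamma$. By Jensen's inequality, each integrates $e^{|\theta|^2/(4n)}$ to at most $(e^L2^{d/2})^{1/n}\le e$. Hence $Z$ and $F$ change by factors $1+O(n^2r)$, and the mean and covariance of $\nu$ change by $O(n^2r)$. In particular, Lemma 5 applies to $g'$.

Since $(\psi-h)'=h\phi'$, integration over $a\in[-cn^{-3},0]$ with $m=0$ gives $F-Z\ge cn^{-7}Z$. This is the first claim.

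*Step 2: centring.* For a unit vector $b$, let $F_b(r)=F(e^t\mathcal N(rb,I))$, with captured mass $Z_r$ and clipped pdf $\nu_r$. The derivative $F_b'(r)=Z_r\,(b\cdot\theta-r,\nu_r)$ is absolutely continuous, and $F_b'(0)\le C\eta Z$.

Let $r_0=Cn^{12}\eta$. Step 1 and Lemma 5 give, for almost every $r\in[0,r_0]$,
$$F_b''(r)=Z_r\Big[\big((1-\phi'(s))(b\cdot\theta-r)^2,\nu_r\big)-1\Big]\le-cn^{-12}Z .$$
Thus $F_b'(r_0)<0$ for every $b$, and $F(e^t\mathcal N(m,I))$ has an interior maximum $m_*$ in the ball $|m|\le r_0$. The clipped pdf at this point has mean $m_*$.

Let $F_*$ and $Z_*$ be the values there. Put $p=Z_*/F_*$ and $\eta_1=Cn^{14}\eta$. Step 1 and Lemma 3 give $c/n\le p\le1-cn^{-7}$. Lemma 4, after a translation, shows that every $g_1=e^{t_1}\mathcal N(m_1,\Sigma_1)$ satisfies
$$\log F(g_1)\le\log F_*+p(t_1-t)+\eta_1\sqrt d\,\|\log\Sigma_1\|,\tag{6}$$
where $\|\cdot\|$ is the operator norm.

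*Step 3: bounds on the scale.* Let $\Gamma=\operatorname{Cov}\pi$. We claim that
$$F(g_1)\ge e^{t_1-L}\quad\Longrightarrow\quad e^{-A}\Gamma\preceq\Sigma_1\preceq e^A\Gamma,\qquad A=Cn-2t_1.\tag{7}$$
Indeed, (4) gives $\int\sqrt{\pi\,\mathcal N(m_1,\Sigma_1)}\ge e^{t_1/2-L}/2$. This integral can only increase when both pdfs are projected on a line. If the projections $\mu_1,\mu_2$ have standard deviations $v_1,v_2$, then (F4) and the Cauchy–Schwarz inequality give
$$\int\sqrt{\mu_1\mu_2}\le v_1^{-1/2}\int\sqrt{\mu_2}\le C\sqrt{v_2/v_1}.$$
The same holds with the indices exchanged, which proves (7).

Applying (7) to $g$ yields $\|\log\Gamma\|\le Cn-2t$. Next, $h(s)\ge e^{-\sigma}\min(1,e^s)$ and (F4) give $F(q_\pi)\ge e^{-Cn^2}$. Taking $g_1=q_\pi$ in (6), and using $F_*\le e^t$, we obtain
$$-Cn^2\le(1-p)t+\eta_1\sqrt d\,(Cn-2t).$$
Therefore $t\ge-Cn^9$.

*Step 4: comparison.* It suffices to consider $g_1$ with $F(g_1)-e^{t_1-L}\ge F-Z$. Then $e^{t_1}\ge F(g_1)\ge cn^{-7}e^{t-L}$, so $t_1\ge-Cn^9$. By (7), $\|\log\Sigma_1\|\le Cn^9$.

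Put $x=e^{t_1-t}$ and $\zeta=Cn^{24}\eta$. From (6),
$$Zx\le F(g_1)\le e^\zeta F_*x^p .$$
Hence $x^{1-p}\le e^{2\zeta}/p$. Since $p^{-1/(1-p)}\le e/p$ and $\zeta\le C(1-p)$, we have $x\le Cn$. Finally, $x^p\le1-p+px$ gives
$$F(g_1)-Zx\le e^\zeta(F_*-Z_*+Z_*x)-Zx\le F-Z+Cn\zeta Z .$$
The second claim follows because $Z\le Cn^7(F-Z)$. ∎

We compare NPMC with the ideal importance sampler whose proposal $q_\pi$ has the exact posterior moments. Let $W_\pi$ be its IW, and put
$$\Delta=\mathbb E[W_\pi\log W_\pi]=\min_{q\text{ Gaussian}}\mathrm{KL}(\pi\|q)+\mathbb E[\xi\log\xi].$$

**Theorem 2.** *Assume A.2 and use the cap rule with $L\ge3$. Let $n=d+L+\sigma$ and $\Pi=(n/\epsilon)^C$. Suppose that*
$$M_c\ge\Pi\log^C(MK/\delta),\qquad K\ge\Pi\,(1+D).$$
*Then the following hold with probability at least $1-\delta$.*

*(a) $G_L(q_K)\ge(1-\epsilon)G_L^*$.*

*(b) $|(f,\mu_K^M)-(f,\pi)|\le(\epsilon+2\Delta/L)\|f\|_\infty$.*

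*(c) If $\mathbb E[W_\pi1\{W_\pi>e^{L-2}\}]\le1/\Pi$, then $|(f,\mu_K^M)-(f,\pi)|\le\epsilon\|f\|_\infty$.*

**Proof.** Let $\epsilon_1=\epsilon/(20L)$ and $\eta=c\epsilon_1n^{-32}$, so that the factor in Lemma 6 is at most $1+\epsilon_1$. Apply Lemma 1 at every iteration, with accuracy $\eta^2/2$ and failure probability $\delta/(K+1)$. Let $\nu_k$ be the clipped pdf of $q_k$.

If $\mathrm{KL}(q_{\nu_k}\|q_k)>\eta^2$, Lemma 3 gives
$$G_L(q_{k+1})\ge\Big(1+\frac{\eta^2}{2L}\Big)G_L(q_k).$$
Otherwise, Lemmas 3 and 6 give
$$G_L(q_{k+1})\ge(1-Cn^7\eta^2)\,G_L(q_k)\ge(1-2\epsilon_1)G_L^* .$$
So $G_L(q_k)$ grows geometrically until it reaches $(1-2\epsilon_1)G_L^*$, and it stays above that value afterwards. Choosing $\tau=e^{-D}$ shows that $G_L(q_0)\ge e^{-D}/4$, while $G_L^*\le L$. Hence $1+4L\eta^{-2}(D+\log4L)$ iterations suffice. This proves (a), and also
$$G_L(q_K)\ge G_L^*-2\epsilon_1L.\tag{8}$$

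For (b), note that $\psi(s)\ge\mathbb E[\xi(1+s-\log\xi)]$. Choosing $\tau=e^L$ gives $G_L(q_\pi)\ge L-\Delta$. Therefore
$$Z_L(q_K)\ge G_L(q_K)/L\ge1-\Delta/L-2\epsilon_1,$$
and (b) follows from (1) and Lemma 1(ii).

For (c), the hypothesis gives $\mathbb E\min(W_\pi,e^{L-2})\ge1-1/\Pi$. Thus the level of $q_\pi$ at which $\beta=e^{-(L-1)}$ is at least $e^{L-2}$, and $Z':=Z_{L-1}(q_\pi)\ge1-1/\Pi$.

The corresponding clipped pdf satisfies $Z'\nu'\le\pi$. In coordinates where $\pi$ is isotropic, the Cauchy–Schwarz inequality and (F2) show that the first and second moments of $\nu'$ and $\pi$ differ entrywise by at most $C\Pi^{-1/2}$. Hence $\mathrm{KL}(q_{\nu'}\|q_\pi)\le\eta^2$, and Lemma 6 gives
$$G_{L-1}^*\le G_{L-1}(q_\pi)+\epsilon_1L.$$
Inequality (5) with $q'=q$ yields both
$$G_L^*\ge G_{L-1}(q_\pi)+Z'\qquad\text{and}\qquad Z_L(q_K)\ge G_L(q_K)-G_{L-1}^* .$$
Combining these with (8), we obtain $Z_L(q_K)\ge Z'-3\epsilon_1L$. Part (c) now follows as (b) did. ∎

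**Remark 3.** Let $\chi=\mathbb E[W_\pi^2]$, the quantity that governs the sample size of the ideal sampler [2]. The hypothesis of (c) holds when $M/M_c\ge e^2\Pi\chi$. NPMC therefore attains accuracy $\epsilon$ with
$$\chi\,(1+D)\cdot\operatorname{poly}\big(d,\ \sigma,\ 1/\epsilon,\ \log\chi,\ \log(2+D),\ \log(1/\delta)\big)$$
likelihood estimates in total. Part (b) also covers $\chi=\infty$: at fixed accuracy, the cost is polynomial in $d$, $\sigma$, $D$ and $e^\Delta$. Part (a) holds at polynomial cost for every log-concave posterior in A.2, since $L$ may be kept constant.

## 5. Comparison with standard PMC

Standard PMC is the algorithm of Section 3 with $\mathsf w^i\propto W^i$. The degeneracy of a single IS step in high dimension is classical [26]. We show that iteration does not repair it. We assume $M>d$, since otherwise $\Sigma_1$ is singular.

**Theorem 3.** *Let $\pi=\mathcal N(0,I)$, $q_0=\mathcal N(0,2I)$ and $\xi=1$. Suppose that $d$ is large enough and $MK\le\exp(cd^{1/3})$. With probability at least $1-\exp(-cd^{1/3})$, each of the covariance estimates $\Sigma_1,\dots,\Sigma_K$ of standard PMC has at most $r=\lceil d^{1/3}\rceil$ eigenvalues larger than $\exp(-cd^{1/3})$.*

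**Proof.** Consider an iteration whose proposal $\mathcal N(m,\Sigma)$ has $d'\ge d/2$ eigenvalues at most $1/2$. Let $P$ be the orthogonal projection on the corresponding eigenvectors. Writing $\theta=m+\Sigma^{1/2}z$, the log-weight is, up to a constant,
$$Y(z)=\tfrac12z^\top(I-\Sigma)z+b\cdot z,\qquad b=-\Sigma^{1/2}m .$$
Choose a unit vector $e$ in the range of $P$ with $Pb=|Pb|e$. The set
$$E=\big\{\,\big||Pz|^2-d'\big|\le d^{2/3},\ |e\cdot z|\le d^{1/6}\big\}$$
has $\gamma(E^c)\le\varepsilon_d:=\exp(-c_0d^{1/3})$ for a universal $c_0>0$.

Define $T(z)=z+\lambda(Pz+d^{1/6}e)$ with $\lambda=d^{-2/3}/2$. Since $Y$ is convex along the range of $P$, on $E$ we have
$$Y(Tz)-Y(z)\ge\lambda\big(\tfrac12|Pz|^2-d^{1/6}|Pz|\big)\ge A:=d^{1/3}/10,$$
$$\log\frac{\gamma(Tz)\det\nabla T}{\gamma(z)}\ge-\lambda(d^{2/3}+d^{1/3})-C\lambda^2d\ge-\log2 .$$
For the proposal $q_0$, where $Y=-|z|^2/2$, the same two final bounds hold with $P=I$ and $T(z)=(1-\lambda)z$. In both cases a change of variables gives
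$$\mathbb P(Y>y+A)\ge\tfrac12\big(\mathbb P(Y>y)-\varepsilon_d\big)\quad\text{for all }y.$$

Let $y$ be the $(r+1)$-th largest sampled log-weight. Except with probability $2M\varepsilon_d$, we have $\mathbb P(Y>y)\ge2\varepsilon_d$. Given such a $y$, the $r$ larger values are independent draws conditioned to exceed $y$, and each exceeds $y+A$ with probability at least $1/4$. So, except with a further probability $(3/4)^r$, the other samples have total normalised weight at most $Me^{-A}$.

Also $\max_i|z^i|^2\le2d$, except with probability $Me^{-d/10}$. On these events,
$$\Sigma_{k+1}\preceq(\text{a matrix of rank at most }r)+2dMe^{-A}\,\Sigma_k.\tag{9}$$

It remains to bound $v_k=(|\theta|^2,q_k)\ge\operatorname{tr}\Sigma_k$. The entropy of the weights is at most $\log M$, so $\sum_i\mathsf w^iY^i\ge\max_iY^i-\log M$. Since $2Y=|z|^2-|\theta|^2$ up to a constant,
$$v_{k+1}\le\min_i|\theta^i|^2+3d .$$
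A quadratic polynomial of a Gaussian vector has kurtosis at most 15, and therefore lies below its mean with probability at least $1/60$. Thus $v_{k+1}\le v_k+3d$, except with probability $(59/60)^d$.

Inductively, $\operatorname{tr}\Sigma_k\le5dK$, and (9) bounds the $(r+1)$-th largest eigenvalue of $\Sigma_{k+1}$ by $10d^2MKe^{-A}\le\exp(-cd^{1/3})$. The argument therefore applies again at the next iteration. A union bound over $k$, with $c$ small enough, completes the proof. ∎

**Remark 4.** In this example $\Delta=0$ and we may take $D=d$. By the proof of Theorem 2, NPMC with the cap rule captures all but an arbitrarily small constant fraction of the posterior mass at a cost polynomial in $d$. By (F2) and Lemma 1, its covariance estimate then lies between $I/2$ and $2I$. Clipping thus reduces the cost from superpolynomial to polynomial.

## 6. Conclusion

We have proved that the NPMC iteration finds the posterior from a poor initial proposal, with a fixed sample size and approximate weights. For the original rank rule, the result covers particle-filter likelihoods and nearly log-concave posteriors. For the cap rule, learning the proposal costs only a polynomial factor more than using the ideal one, whereas the unclipped algorithm can fail under every polynomial budget.

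The results have limits. The exponents in Theorem 2 are large and have not been optimised, and we make no claim of superiority over Markov chain samplers for log-concave targets [20]. We have not proved Theorem 2 for the rank rule, or for likelihood noise whose law depends on $\theta$.

## Appendix A. Proof of Lemma 4

By (4), $\log[\pi\psi(s)]$ is a concave, non-decreasing function of the pair $(\log\pi,\log g)$. Hence $\log F$ is concave in the mean $m$ of $g$, by (F1). It tends to $-\infty$ as $|m|\to\infty$, because $F\le2\int\sqrt{\pi g}$. We show that
$$\Phi(r)=\max_m\,\log F\big(e^{t+r(t_1-t)}\mathcal N(m,e^{rS})\big)$$
is concave on $\mathbb R$.

This suffices. At $r=0$ the point $m=0$ is critical, and hence a maximiser. The differentiable function obtained by fixing $m=0$ therefore touches $\Phi$ from below at $r=0$. Its derivative there is the last term in the lemma, and concavity gives $\log F(g_1)\le\Phi(1)\le\Phi(0)+\Phi'(0)$.

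*Regularisation.* Mollify $V$ and add a small multiple of $|\theta|^2$, without renormalising. Multiply $\xi$ by an independent log-normal variable with mean one and small variance. As these perturbations vanish, $F$ converges pointwise, since $\pi\psi(s)\le g$. The maxima over $m$ also converge, by concavity and coercivity. We may thus assume that $V$ and $h$ are smooth, $\nabla^2V\succ0$ and $h<\psi$.

*A variance inequality.* Take any scaled Gaussian $g$, in coordinates where $g\propto\gamma$. Let $\psi_0=h'$, $\psi_1=h$, $\psi_2=\psi$ and $\psi_3(s)=\int_{-\infty}^s\psi$. Put $\mu_j=\pi\psi_j(s)\le g$. For $j\in\{2,3\}$, the function $\psi_j$ is log-concave, and
$$p=(\log\psi_j)'(s)\in[0,1],\qquad\omega=-(\log\psi_j)''(s)\ge0 .$$
We have $\mu_{j-1}=p\mu_j$, $\mu_{j-2}=(p^2-\omega)\mu_j$, $\nabla p=-\omega\nabla s$ and
$$-\nabla^2\log\mu_j=pI+(1-p)\nabla^2V+\omega\nabla s\nabla s^\top .$$

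Let $f$ be smooth and of polynomial growth. Apply (F6) to $pf$ and $\mu_j$, and subtract $(\omega f^2,\mu_j)$ from both sides. On the right, the terms containing $\omega$ add up to $-\omega(f+\nabla s\cdot u)^2\le0$. Therefore
$$(f^2,\mu_{j-2})-\frac{(f,\mu_{j-1})^2}{(1,\mu_j)}\le\sup_u\Big[(2\nabla f\cdot u-|u|^2,\mu_{j-1})-\big(\|\nabla u\|_F^2+(1-p)u^\top\nabla^2Vu,\ \mu_j\big)\Big].\tag{10}$$

For $j=3$ the right side is at most $(|\nabla f|^2,\mu_2)$. Subtracting a constant from $f$ so that $(f,\mu_2)=0$, we obtain the weighted Poincaré inequality
$$Z\operatorname{Var}_\nu f\le(|\nabla f|^2,\mu_2).$$
Now take $j=2$ in (10) and apply this inequality to each coordinate of $u$. Optimising separately over the mean of $u$ and its centred part gives
$$(f^2,\mu_0)-\frac{(f,\mu_1)^2}F\le Z\Big[|(\nabla f,\nu)|^2+\tfrac12\operatorname{Var}_\nu(\nabla f)\Big],\tag{11}$$
where the last variance is summed over coordinates. For $f=b\cdot\theta$ with $b\ne0$, the inequality is strict. This follows by maximising pointwise over $u$ in (10), since $(1-p)\nabla^2V\succ0$.

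*Concavity.* Fix $(r,m)$ and use the coordinates $e^{-rS/2}(\theta-m)$, again denoted by $\theta$. Along a straight line through $(r,m)$, the first two derivatives of $\log g$ have the form
$$f=a+b\cdot\theta+\tfrac12\theta^\top B\theta,\qquad f_2=-|b|^2-2b^\top B\theta-\tfrac12|B\theta|^2,$$
where $B$ is a multiple of $S$. Moreover,
$$F\,(\log F)''=(f^2,\mu_0)-\frac{(f,\mu_1)^2}F+Z\,(f_2,\nu).$$
The strict form of (11) shows that the Hessian of $\log F$ in $m$ is negative definite. The maximiser $m(r)$ is therefore unique and continuously differentiable.

At $(r,m(r))$ the pdf $\nu$ has zero mean, so the right side of (11) equals $-Z(f_2,\nu)$. The full Hessian of $\log F$ in $(r,m)$ is thus negative semidefinite there. Evaluating it in the direction $(1,m'(r))$ gives $\Phi''(r)\le0$. ∎

## Appendix B. Proof of Lemma 5

The function $\phi(s)=-\log\mathbb E\min(\xi e^{-s},1)$ is convex and non-decreasing, with
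$$\phi'(s)=\mathbb E[\xi1\{\xi\le e^s\}]/h(s)\le1 .$$
Chebyshev's inequality for $\log\xi$ gives
$$\phi(-2\sigma-2)\le\log\tfrac43,\qquad\phi(2\sigma+2)\ge\log2,\qquad\phi'(s)\,s_-^2\le4\sigma^2 .$$
By convexity, $\phi'\ge c/n$ wherever $\phi\ge\log2$. Consequently $s\le Cn(1+\phi(s))$ for all $s$.

Translate so that $m=0$. Then $\nu=\gamma e^{-\phi(s)}/\beta$. Let $\bar\theta$ be the mean of $\nu$ and put $U=(\phi'(s),\nu)$. By (F4), $\nu\ge2^{-9d}$ on the ball of radius $1/18$ about $\bar\theta$. On this ball, therefore, $\phi(s)\le Cn$ and $s\le Cn^2$.

The function $s+|\theta|^2/2$ is convex. Apply its tangent inequality at $\theta$ to the point $y=\bar\theta+\nabla s/(18|\nabla s|)$, with $y=\bar\theta$ if $\nabla s=0$. For almost every $\theta$, this gives
$$\tfrac1{18}|\nabla s|\le\nabla s\cdot(\theta-\bar\theta)+Cn^2+s_-+\tfrac12(|\theta-\bar\theta|+1)^2 .$$
Multiply by $\phi'(s)$ and integrate against $\nu$. Since $\nabla\nu=-(\theta+\phi'(s)\nabla s)\nu$, integration by parts shows that the first term on the right contributes $d-\operatorname{tr}\operatorname{Cov}\nu$. By the Cauchy–Schwarz inequality and (F2), the others contribute at most $Cn^2\sqrt U$. With $\varrho=\nu/\gamma$, we obtain
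$$(|\nabla\varrho|,\gamma)=(\phi'(s)|\nabla s|,\nu)\le18\sqrt d\,\|\operatorname{Cov}\nu-I\|_F+Cn^2\sqrt U .$$

By (F5),
$$\nu(\varrho>2)\le(|\varrho-1|,\gamma)\le\tfrac12+Cn^2\sqrt U .$$
On $\{\varrho\le2\}$ we have $e^{-\phi(s)}\le2\beta\le1/2$, so $\phi'(s)\ge c/n$ there and $\nu(\varrho\le2)\le CnU$. Adding the two bounds gives $U\ge cn^{-4}$.

Finally, the pdf of $b\cdot\theta$ under $\nu$ is at most 2, by (F4). Hence $\nu(|b\cdot\theta-r|\le U/8)\le U/2$, and $(\phi'(s)(b\cdot\theta-r)^2,\nu)\ge U^3/128$. ∎
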